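# The Mini-Batch Cost of Keeping One Vector in Accelerated Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

MiG (Zhou, Shang and Cheng, 2018) attains the optimal oracle complexity for finite sums with an inner loop that updates one vector, whereas Katyusha updates two. We determine what this simplification costs when mini-batches are used. Let $p=\log_2(1+\sqrt2)$. For $n$ components, condition number $\kappa\ge2n$ and batch size $b$, the optimal complexity of one-vector methods is
$$\sqrt{\kappa n}\cdot\max\big\{b^{1/(2p)},\ (b^p/n^{p-1})^{1/2}\big\},$$
up to $b^{o(1)}$ and logarithmic factors. The lower bound allows any fixed nonnegative step sizes, any sampling scheme independent of the objective, and any linear combination of past gradients between epochs. A variant of MiG that takes long steps on repeated batches attains it. Thus for $b\le\sqrt n$, where Katyusha needs no extra work, one-vector methods need about $b^{0.393}$ times more.

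## 1. Introduction

Our subject is the finite-sum problem
$$\min_{x\in\mathbb R^d}\ F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where the $f_i$ are convex and $L$-smooth. When $F$ is $\sigma$-strongly convex we write $\kappa=L/\sigma$.

SVRG (Johnson and Zhang, 2013) reduces the error by a constant factor with $O(n+\kappa)$ component gradients. Katyusha (Allen-Zhu, 2018) needs only $O(n+\sqrt{\kappa n})$, which is optimal (Woodworth and Srebro, 2016). Zhou, Shang and Cheng (2018) obtained the same bound with MiG, whose inner loop updates a single vector. Their motivation was parallel computation, since one shared vector is easier to maintain than two coupled ones.

The simplest form of parallelism is mini-batching, and here the known guarantees differ. With batch size $b$, Katyusha needs $O(n+\sqrt{\kappa n}+b\sqrt\kappa)$ gradients, so it has a linear speed-up until $b=\sqrt n$. Murata and Suzuki (2017) obtain this bound by accelerating both loops. The analysis of MiG, applied with $n/b$ steps per epoch, gives only $O(n+\sqrt{\kappa nb})$.

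Better step sizes might close this gap. The silver schedule (Altschuler and Parrilo, 2025) gives plain gradient descent the rate $N^{-p}$ after $N$ steps, where
$$\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716.$$
Following Ma and Chen (2026) and Jung, Cho and Yun (2026), Ye and Liu (2026) proved that this exponent is optimal. Jeong and Hong (2026) give bounds that are sharp up to constants. These results concern a single run with exact gradients. They do not apply to MiG, which samples and which extrapolates between epochs. We therefore ask:

**How much can a method with one inner vector gain from mini-batching?**

The answer is governed by
$$\Psi=\max\big\{b^{1/(2p)},\ (b^p/n^{p-1})^{1/2}\big\}.$$
The first term, about $b^{0.393}$, is the larger one for $b\le n^{p/(p+1)}\approx n^{0.56}$. Up to $b^{o(1)}$ and logarithmic factors, we prove the following.

- **Lower bound.** Every one-vector method needs $\Psi\sqrt{\kappa n}$ gradients. At $b=\sqrt n$, this exceeds the cost of Katyusha by a factor $n^{1/(4p)}\approx n^{0.197}$.
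- **Matching algorithm.** MiG can be modified to attain this bound, which improves its factor $b^{1/2}$ to $\Psi$.
- **Speed-up exponent.** For $b\le n^{p/(p+1)}$, the best speed-up from evaluating $b$ gradients in parallel is $b^{1-1/(2p)}\approx b^{0.607}$.

*Table 1. The factor multiplying $\sqrt{\kappa n}$ in the oracle complexity for $\kappa\ge2n$, omitting $b^{o(1)}$ and logarithmic factors.*

| Method | Inner vectors | $b\le\sqrt n$ | $b\le n$ |
|---|---|---|---|
| Katyusha | 2 | $1$ | $\max\{1,b/\sqrt n\}$ |
| MiG, original analysis | 1 | $b^{1/2}$ | $b^{1/2}$ |
| Algorithm 1 (Theorem 3) | 1 | $b^{1/(2p)}$ | $\Psi$ |
| Lower bound (Theorem 1) | 1 | $b^{1/(2p)}$ | $\Psi$ |

## 2. Notations

Norms are Euclidean, $x^*$ is a minimizer, and $F^*=F(x^*)$. Methods start at the origin. A batch is a tuple $B\in\{1,\dots,n\}^b$, and $f_B=\frac1b\sum_{i\in B}f_i$. The *mass* of a set of steps is the sum of their step sizes.

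**Assumption 1 (Strongly Convex).** Every $f_i$ is convex and $L$-smooth, and $F$ is $\sigma$-strongly convex.

**Assumption 2 (Non-strongly Convex).** Every $f_i$ is convex and $L$-smooth, and $F$ has a minimizer.

Assumption 1 is the setting of Section 4 of Zhou, Shang and Cheng (2018).

**Definition 1 (One-vector method).** The method fixes in advance a number $S$ of epochs, their lengths (possibly zero), and step sizes $h_0,\dots,h_{N-1}\ge0$ for all $N$ inner steps. It draws batches $B_0,\dots,B_{N-1}$ from any joint distribution that does not depend on the objective. It maintains a subspace $\mathcal K$, initially $\{0\}$. In each epoch it does the following.

1. It chooses a snapshot $\tilde x\in\mathcal K$ and adds $\nabla f_1(\tilde x),\dots,\nabla f_n(\tilde x)$ to $\mathcal K$.
2. It chooses $y\in\mathcal K$ and performs the epoch's inner steps
$$y\leftarrow y-h_j\nabla f_{B_j}(y)+\xi_j,\qquad \xi_j\in\mathcal K.\tag{2}$$
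3. It adds all component gradients computed in the inner loop to $\mathcal K$.

The output $\hat x$ is any point of $\mathcal K$. Each choice from $\mathcal K$ may depend on all values and gradients seen so far and on the method's randomness. The cost is $W=Sn+Nb$.

The inner loop of MiG on Problem (1) has the form (2). To see this, put $y=\theta x+(1-\theta)\tilde x$, $h_j=\theta\eta$ and $\xi_j=h_j(\nabla f_{B_j}(\tilde x)-\nabla F(\tilde x))$, as in Zhou, So and Cheng (2021, Section 4.1). The definition also covers SVRG and any averaging, restart or momentum rule between epochs.

Let $\mathsf{Time}(n,b,\kappa)$ be the least cost of a one-vector method that knows $n,b,L,\sigma$ and guarantees
$$\mathbb E F(\hat x)-F^*\le\tfrac14\big(F(0)-F^*\big)\tag{3}$$
under Assumption 1 in every dimension. This is the HOOD criterion of Allen-Zhu and Hazan (2016).

## 3. A Lower Bound for One-Vector Methods

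All proofs are in the Supplementary Materials.

### 3.1 Strongly Convex Objectives

**Theorem 1 (Strongly Convex).** For every $\delta>0$ there are $b_\delta,c_\delta>0$ such that, whenever $b_\delta\le b\le n$ and $\kappa\ge2n$,
$$\mathsf{Time}(n,b,\kappa)\ \ge\ \frac{c_\delta\,b^{-\delta}}{\log\kappa}\;\Psi\sqrt{\kappa n}.$$

The hard objective is a chain whose coordinates must be discovered in order. Three ideas limit the progress along it.

- *Rare links.* Each link belongs to only a few components, so a batch usually misses it. As a result, a step of size $h$ counts only as $\min\{h,b\}$, in units of $1/L$.
- *Instability.* If these capped sizes average much more than $b^{1-1/p}$, the schedule amplifies a small displacement by a large factor on a suitable convex function.
- *Gates.* A method could discard the amplified coordinates when the epoch ends. We therefore put them in a smoothed maximum with the next link. While they are large, that link is invisible.

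### 3.2 Non-strongly Convex Objectives

**Theorem 2 (Non-strongly Convex).** For every $\delta>0$ there are $b_\delta,c_\delta>0$ with the following property. Let $b_\delta\le b\le n$. For every one-vector method of cost $W\ge n$, some problem satisfying Assumption 2 has a minimizer $x^*\ne0$ with
$$\mathbb EF(\hat x)-F^*\ \ge\ c_\delta\,b^{-\delta}\,\frac{n\Psi^2L\|x^*\|^2}{(W\log W)^2}.$$

### 3.3 Comparison with Related Constructions

Selecting long steps as checkpoints is due to Ma and Chen (2026). Lemma 1 below, and the way its copies are chained, adapt the bending construction of Ye and Liu (2026). Lemma 2 uses the extremal argument of Jung, Cho and Yun (2026), and Lemma 3(a) is related to their bound on the sum of a schedule in terms of its maximum. We prove the versions that we need. Distributing a chain among components is a standard technique (Woodworth and Srebro, 2016). What we add is the use of rare links to cap the step sizes, together with gates that work from any starting point that Definition 1 allows.

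## 4. A Matching Variant of MiG

Define silver *blocks* and their concatenations, called *ramps*, by
$$\mathsf B_0=(1/5),\qquad \mathsf B_{\ell+1}=(\mathsf B_\ell,\ \rho^{\ell-1}/5,\ \mathsf B_\ell),\qquad \mathsf R_\ell=(\mathsf B_0,\mathsf B_1,\dots,\mathsf B_\ell).$$
The block $\mathsf B_\ell$ has mass $\rho^\ell/5$. The ramp $\mathsf R_\ell$ has fewer than $2^{\ell+2}$ steps and mass $H_\ell=\frac15\sum_{i=0}^\ell\rho^i$. Put $\gamma_\ell=5(\ell+1)H_\ell$.

For $210\le b\le n$, let $k\ge0$ be the largest integer such that
$$1050(k+1)^2H_k\le b\qquad\text{and}\qquad 2^k\le n/b.\tag{4}$$
Set $M_k=\lceil n/(2^kb)\rceil$, and $M_\ell=\lceil\gamma_{\ell+1}/H_\ell\rceil$ for $\ell<k$.

The routine $\mathrm{Pass}(y,\tilde x,\ell)$ runs $M_\ell$ ramps in succession. For each ramp it draws one batch $B$ of independent uniform indices. It then performs
$$y\leftarrow y-\tfrac hL\big(\nabla f_B(y)-\nabla f_B(\tilde x)+\nabla F(\tilde x)\big)$$
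for each $h$ in $\mathsf R_\ell$. It returns the final point and the starting point of a uniformly chosen ramp.

**Algorithm 1 (MiG with long steps).** Set $x_0=\tilde x_0=0$. For $s=1,2,\dots$:

1. $\theta=2/(s+3)$ and $y=\theta x_{s-1}+(1-\theta)\tilde x_{s-1}$.
2. $(y',\hat y_k)=\mathrm{Pass}(y,\tilde x_{s-1},k)$ and $x_s=x_{s-1}+(y'-y)/\theta$.
3. For $\ell=k-1,\dots,0$, let $\hat y_\ell$ be the second output of $\mathrm{Pass}(\hat y_{\ell+1},\tilde x_{s-1},\ell)$.
4. $\tilde x_s=\hat y_0-\frac1L\nabla F(\hat y_0)$.

This is a one-vector method: each pass is an epoch, and line 4 is an epoch with no inner steps. Two features need comment.

- *Repeated batches.* A ramp is exact gradient descent on one convex function, so its long steps do not amplify fresh sampling noise. Taking many steps per batch is familiar from minibatch-prox (Wang, Wang and Srebro, 2017).
- *Shorter passes.* A ramp may overfit its batch, so we control only a Moreau envelope of $F$, in the spirit of Davis and Drusvyatskiy (2019). Lines 3 and 4 convert this into control of $F$ itself.

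**Theorem 3.** Let $210\le b\le n$ and let Assumption 2 hold. Each iteration of Algorithm 1 costs $O(n\log b)$, and
$$\mathbb EF(\tilde x_s)-F^*\le\frac{8(F(0)-F^*)+2L\|x^*\|^2/\Gamma}{(s+3)^2},\qquad \Gamma=M_kH_k=\Omega\Big(\frac{n}{\Psi^2\log b}\Big).$$
Consequently $\mathsf{Time}(n,b,\kappa)=O\big((n+\Psi\sqrt{\kappa n})\log^2b\big)$.

Theorems 1 and 3 together give the following.

**Corollary 1.** If $b\to\infty$ with $b\le n\le\kappa/2$ and $\log\kappa=b^{o(1)}$, then $\mathsf{Time}(n,b,\kappa)=b^{\pm o(1)}\,\Psi\sqrt{\kappa n}$.

## 5. Conclusion

The dependence of MiG on the batch size can be improved from $b^{1/2}$ to $\Psi$, and essentially no further within Definition 1. The lower bound does not cover adaptive, random or negative step sizes, adaptive sampling, varying batch sizes, or inner steps that contain a proximal map or a pull toward an anchor. It does cover fresh independent batches, but we do not know whether it is attained with them.

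## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
- Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. *NeurIPS*, 2016.
- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- B. Grimmer, K. Shu and A. Wang. Composing optimized stepsize schedules for gradient descent. arXiv preprint, 2024.
- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- M. Jung, H. Cho and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.
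- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- T. Murata and T. Suzuki. Doubly accelerated stochastic variance reduced dual averaging method for regularized empirical risk minimization. *NeurIPS*, 2017.
- J. Wang, W. Wang and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. *COLT*, 2017.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
- K. Zhou, F. Shang and J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. *ICML*, 2018.
- K. Zhou, A. M.-C. So and J. Cheng. Accelerating perturbed stochastic iterates in asynchronous lock-free optimization. arXiv:2109.15292, 2021.

# Supplementary Materials

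**Notations.** Fix $\varepsilon=\min\{1/10,\delta/3\}$, and put $\nu=(1+\varepsilon)^3$ and $p'=p+\log_4\nu$. Then $\nu<4/3$ and $p'\le\min\{3/2,\ p+\delta\}$.

For a compact convex set $\mathcal C\subset\mathbb R_+^d$ containing $0$, define
$$\psi_{\mathcal C}(a)=\max_{g\in\mathcal C}\big\{\langle g,a\rangle-\tfrac12\|g\|^2\big\}.$$
This function is nonnegative, convex and $1$-smooth. Its gradient is the maximizer, which is the projection $\Pi_{\mathcal C}(a)$. We use three properties.

- **(P1)** If $\langle g,a\rangle\le0$ for all $g\in\mathcal C$, the value and gradient at $a$ vanish. We then call the term *idle*.
- **(P2)** If $\mathcal C$ is closed under setting coordinate $i$ to zero, and $a_i\le0$, then $\Pi_{\mathcal C}(a)_i=0$.
- **(P3)** For the simplex $\Sigma=\{g\ge0:\sum_ig_i\le1\}$, if $a_i\ge a_1+1$ for some $i$, then $\Pi_\Sigma(a)_1=0$. Otherwise, moving a little weight from $g_1$ to $g_i$ would increase the maximand.

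Two planar sets will appear, both closed under setting the second coordinate to zero:
$$\mathcal T=\{0\le g_2\le g_1\le1\},\qquad \mathcal A=\operatorname{conv}\big(\{0\}\cup\{(\varepsilon,0)+\omega:\ \omega\ge0,\ \|\omega\|\le1\}\big).$$
Every $g\in\mathcal A$ satisfies $g_2\le g_1/\varepsilon$.

## A. Useful Lemmas

**Lemma 1 (Bending).** There is $C=C(\varepsilon)\ge2$ with the following property. For any $r\ge0$ and $h_0,\dots,h_{r-1}\ge0$ of mass $H$, there are $a_0,\dots,a_r\in(0,\infty)^2$ such that
$$a_{j+1}=a_j-h_j\Pi_{\mathcal A}(a_j),\qquad a_r=\Pi_{\mathcal A}(a_r)=(\varepsilon,1),$$
and $a_0=(X,Z)$ satisfies $X+Z/\varepsilon\le(1+\varepsilon)^2(H+C)$.

*Proof.* Let $c=(\varepsilon,0)$. We construct $a_j=c+\varrho_j\omega_j$ backward, where $\omega_j=(\cos\alpha_j,\sin\alpha_j)$. Start with $\varrho_r=1$ and $\alpha_r=\pi/2$. Given $a_{j+1}$, put
$$e=\varrho_{j+1}\omega_{j+1}+h_jc,\qquad \omega_j=e/\|e\|,\qquad \varrho_j=\|e\|+h_j.$$
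Then $\varrho_j\ge1$ and $\alpha_j\in(0,\pi/2]$. The set $\mathcal A$ lies in the unit disc about $c$ and contains $c+\omega_j$. Hence $\Pi_{\mathcal A}(a_j)=c+\omega_j$, which gives the recursion.

By the triangle inequality, $\varrho_j\le\bar\varrho_j:=1+(1+\varepsilon)\sum_{i\ge j}h_i$. Therefore
$$\cot\alpha_j-\cot\alpha_{j+1}=\frac{\varepsilon h_j}{\varrho_{j+1}\sin\alpha_{j+1}}\ge\frac{\varepsilon h_j}{\bar\varrho_{j+1}}\ge\frac\varepsilon2\log\frac{\bar\varrho_j}{\bar\varrho_{j+1}}.$$
Summing gives $\cot\alpha_0\ge\frac\varepsilon2\log\bar\varrho_0$. So $\sin\alpha_0\le\varepsilon^2$ whenever $\bar\varrho_0\ge C_0:=\exp(2/\varepsilon^3)$. In all cases $Z\le\varepsilon^2\bar\varrho_0+C_0$ and $X\le\varepsilon+\bar\varrho_0$. Take $C=2+C_0/\varepsilon$. ∎

Let $\beta\in\mathbb R_+^{r-1}$. Give an interval $I$ of indices the weight $w(I)=1+\sum_{j\in I}(1+\beta_j)$. A set $P$ of indices leaves $|P|+1$ possibly empty intervals, called its *gaps*. Define its score and the best score by
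$$\pi(P)=\frac{\prod_{j\in P}(\beta_j/\nu)}{\prod_{\text{gaps }I}w(I)},\qquad \pi^*(\beta)=\max_P\pi(P).$$
For $j\in P$, the score factors into $\beta_j/\nu$ times the scores on the two sides of $j$.

**Lemma 2 (Score Bound).** $\pi^*(\beta)\ge r^{-p'}$.

*Proof.* We first show that for $a\in[0,1]$,
$$a^{p'}+(1-a)^{p'}+\nu\big(a(1-a)\big)^{p'}\le1.\tag{5}$$
Since $a(1-a)\le1/4$ and $\nu=4^{p'-p}$, it suffices to prove $(1+a^p)(1+(1-a)^p)\le2$ on $[0,1/2]$. Equality holds at both endpoints. The derivative has the sign of $\chi(1-a)-\chi(a)$, where $\chi(a)=a^{1-p}+a$. This difference is concave on $(0,1/2]$ and vanishes at $1/2$, so once nonnegative it stays nonnegative. The maximum is therefore at an endpoint, which proves (5).

Now use induction on $r$. The case $r=1$ is trivial. For $r\ge2$, factorization and the induction hypothesis give
$$\pi^*(\beta)\ge\frac{\max_j\beta_j}{\nu r^{2p'}}.\tag{6}$$
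So the continuous function $\pi^*$ has a minimizer $\beta$. Call the sets attaining $\pi^*(\beta)$ *optimal*. Their elements have $\beta_j>0$.

Adding an index $j$ to a set multiplies its score by
$$\frac{\beta_j}\nu\Big(\frac1{w_1}+\frac1{w_2}+\frac{\beta_j}{w_1w_2}\Big),$$
where $w_1,w_2$ are the weights of the new gaps next to $j$. This factor does not decrease when the set grows. If $\beta_j>0$, it is strictly larger for a nonempty set than for the empty set. For optimal $P,P'$, adding the elements of $P\setminus P'$ one at a time thus gives
$$\frac{\pi(P\cup P')}{\pi(P')}\ge\frac{\pi(P)}{\pi(P\cap P')},$$
with strict inequality if $P,P'$ are nonempty and disjoint. Hence optimal sets are closed under intersection, and any two nonempty ones meet.

Three perturbations of $\beta$ now determine the structure.

1. If some $j$ belonged to every optimal set, decreasing $\beta_j$ slightly would decrease $\pi^*$. So $\emptyset$ is optimal.
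2. If $\emptyset$ were the only optimal set, increasing $\beta_1$ slightly would decrease $\pi^*$. So there is a nonempty optimal set $P_0$ contained in all nonempty optimal sets.
3. Suppose $P_0$ contains $i\ne j$, with $\beta_i\ge\beta_j$. Move a small amount from $\beta_j$ to $\beta_i$. This preserves $\pi(\emptyset)$ and lowers the score of every other optimal set. We get a minimizer whose only optimal set is $\emptyset$, contradicting item 2.

So $\emptyset$ and some $\{j\}$ are both optimal. Let $w_1,w_2$ be the weights of the gaps of $\{j\}$, and let $w=w_1+w_2+\beta_j=1/\pi^*(\beta)$. The empty set is optimal within each gap, so $w_1\le j^{p'}$ and $w_2\le(r-j)^{p'}$ by induction. Equality of the two scores reads
$$\frac{w_1}w+\frac{w_2}w+\nu\frac{w_1w_2}{w^2}=1.$$
If $w>r^{p'}$, this contradicts (5) at $a=j/r$. ∎

**Lemma 3 (Checkpoints).** Consider fewer than $m$ nonnegative steps of total mass $H$, and put
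$$T=8Cm\min\{m^{p'-1},\ b^{1-1/p'}\}.$$
There is a set $P=\{j_1<\dots<j_k\}$ of *checkpoints*, all with $h_{j_i}>1$, such that

**(a)** $\displaystyle\sum_{j\notin P}\min\{h_j,b\}\le T$;

**(b)** $\displaystyle\prod_{i=1}^k\frac{h_{j_i}-1}{(1+\varepsilon)^2(\tau_i+C)}\ge\frac{(1+\varepsilon)^kH}{3Cm^4}$, where $\tau_i$ is the mass of the gap before $j_i$.

*Proof.* Put $\beta_j=\max\{h_j/C-1,0\}$ and let $P$ maximize the score.

(a) Let $I$ be a gap and $r_I=|I|+1$. The empty set is optimal within $I$, so $w(I)\le r_I^{p'}$ by Lemma 2. The mass of $I$ is therefore at most $Cr_Im^{p'-1}$.

Suppose that exactly $e\ge1$ indices of $I$ have $\beta_j\ge x>0$. Select them, apply Lemma 2 between them, and use the AM–GM inequality:
$$\frac\nu x\ge\frac1{w(I)}\ge\Big(\frac x\nu\Big)^e\Big(\frac{e+1}{r_I}\Big)^{p'(e+1)}.$$
Thus $e\le r_I(\nu/x)^{1/p'}$. Integrating over $x\in(0,b)$ gives $\sum_{j\in I}\min\{\beta_j,b\}\le7r_Ib^{1-1/p'}$. Since $\min\{h_j,b\}\le C(1+\min\{\beta_j,b\})$, the gap contributes at most $8Cr_Ib^{1-1/p'}$. Sum either bound over the gaps, using $\sum_Ir_I\le m$.

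(b) We have $h_{j_i}-1\ge C\beta_{j_i}$, and $\tau_i+C$ is at most $C$ times the weight of its gap. So the product is at least $(1+\varepsilon)^k\pi^*(\beta)$. Lemma 2 and (6) give $3m^3\pi^*(\beta)\ge1+\max_j\beta_j\ge H/(Cm)$. ∎

## B. Proofs for Section 3

Fix a one-vector method of cost $W\ge n$. A method with no epochs cannot satisfy (3). Scaling the objective only rescales the step sizes, so we take $L=12$.

Set $m=\lceil n/b\rceil\le2n/b$ and define $T$ as in Lemma 3. Considering the cases $m^p\le b$ and $m^p>b$ gives
$$T\le20C\,b^\delta\,n/\Psi^2.\tag{7}$$
For $b\ge b_\delta:=(256C)^{3/2}$ we also have $16T\le256Cnb^{-1/p'}\le n$. Define
$$\Lambda=\frac n{\lfloor n/(16T)\rfloor},\quad \eta=W^{-3/2},\quad k_0=\Big\lceil\frac{9\log W}{\log(1+\varepsilon)}\Big\rceil,\quad q=2k_0+2,\quad R=\Big\lfloor\frac{5W}n\Big\rfloor.$$
Then $n/\Lambda$ is an integer, $16T\le\Lambda\le32T$, and $18C\le\Lambda\le W$. Time $j$ refers to the point at which inner step $j$ evaluates its gradients.

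### B.1 Amplifiers

Take integers $0\le l<m$ and $0\le t_0<t<N$ with $t-t_0<m$. Apply Lemma 3 to the window $h_{t_0},\dots,h_{t-1}$, whose mass we denote by $H$. If it gives $k\ge k_0$ checkpoints, we build an *amplifier* of type $(l,t_0,t)$. There are at most $Nm^2\le\eta^{-2}$ types.

Put $Z_1=\tau_1+1$ and $\lambda_1=3\tau_1+2$. For $2\le i\le k$, let $(X_i,Z_i)$ be the initial point from Lemma 1 for the gap before $j_i$, and put $\lambda_i=X_i+Z_i/\varepsilon$. Define
$$d_0=\eta/m,\qquad G_i=d_{i-1}/\lambda_i,\qquad Y_i=G_iZ_i,\qquad d_i=G_i(h_{j_i}-1).$$
Lemma 1, Lemma 3(b) and the bound $\lambda_1\le3(\tau_1+C)$ give
$$d_k\ge\frac{\eta(1+\varepsilon)^kH}{9Cm^5}\ge\frac{W^{5/2}H}{9C}\ge2\Lambda H.\tag{8}$$

The amplifier has an input $u$ and private coordinates $v,v',z_1,\dots,z_k$. It is the sum of the terms
$$\begin{aligned}
\phi_0&=\psi_{[0,\eta]}(\eta u-v),\\
\phi_1&=\psi_{G_1\mathcal T}\big(v-v'-\eta l/m-Y_1,\ \ Y_1-z_1\big),\\
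\phi_i&=\psi_{G_i\mathcal A}\big(z_{i-1}-Y_{i-1}-Y_i/\varepsilon,\ \ Y_i-z_i\big),\qquad 2\le i\le k.
\end{aligned}$$
Its *output* is $o=z_k-Y_k$. Properties (P1) and (P2) give three facts:

- $\phi_1$ is idle if $v-v'\le\eta l/m$ and $z_1=0$.
- For $i\ge2$, $\phi_i$ is idle if $z_{i-1}\le Y_{i-1}$ and $z_i=0$.
- For $i\ge1$, $\phi_i$ never decreases $z_i$, and it does not move $z_i$ when $z_i\ge Y_i$.

**Lemma 4 (Amplification).** Start the private coordinates at zero at some time before $t_0$, and let the input $u(j)$ be arbitrary. Update them by gradient steps on $\sum_i\phi_i$. At step $j$, allow an additional decrease of $z_k$ by at most $h_j$, but only if $o>0$. From the same starting time, let $\bar v$ start at zero and satisfy
$$\bar v(j+1)=\bar v(j)+h_j\Pi_{[0,1]}\big(u(j)-\bar v(j)\big).\tag{9}$$
If $\bar v(t_0-1)\le l/m$ and $\bar v(t_0)\ge(l+1)/m$, then $o(t)\ge\Lambda H$.

*Proof.* The sequence $\bar v$ is nondecreasing. So up to time $t_0$ we have $v=\eta\bar v$, and the other private coordinates are zero.

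Consider a time $j\in[t_0,j_1]$, and let $\tau\le\tau_1$ be the mass spent since $t_0$. We claim that
$$v'=z_1=G_1\tau,\qquad v\ge\eta(l+1)/m-G_1\tau,\qquad z_2=\dots=z_k=0.$$
These relations hold at $t_0$. When they hold, both arguments of $\phi_1$ are at least $G_1$, because $d_0=G_1(3\tau_1+2)$. The projection is then $(G_1,G_1)$. The later terms are idle, $o<0$, and $\phi_0$ can only increase $v$. This proves the claim by induction. After step $j_1$ we get $z_1=Y_1+d_1$.

Suppose that after step $j_{i-1}$ we have $z_{i-1}=Y_{i-1}+d_{i-1}$ and $z_i=\dots=z_k=0$. The argument of $\phi_i$ is then $G_i(X_i,Z_i)$. While this argument stays in the positive quadrant, $z_{i-1}>Y_{i-1}$ and $z_i<Y_i$. Hence only $\phi_i$ moves these two coordinates, and the later ones stay zero. The argument therefore follows the trajectory of Lemma 1, scaled by $G_i$. It reaches $G_i(\varepsilon,1)$ at time $j_i$, and step $j_i$ gives $z_i=Y_i+d_i$.

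Thus $o=d_k$ after step $j_k$. It then loses at most $H$ before time $t$, and (8) finishes the proof. ∎

### B.2 The Hard Instance

We join $R$ identical *stages*. A stage has chain coordinates $u_1,\dots,u_q$, and $u_{q+1}$ denotes the first chain coordinate of the next stage. For the last stage, $u_{q+1}$ is one extra coordinate. Each stage contains the following terms:

- the *links* $\psi_{[0,\Lambda]}(u_i-u_{i+1}-\Lambda)$ for $1\le i<q$;
- one amplifier of every type, with input $u_1$ and its own private coordinates;
- the *gate* $\psi_\Sigma(u_q-u_{q+1}-\Lambda,\ o_1,o_2,\dots)$, whose arguments after the first are the outputs of the stage's amplifiers.

Put $K=Rq$ and $A=8K\Lambda$. Attach the *source* $\psi_{[0,1]}(A-u_1)$ to the first stage.

Every component $f_i$ contains the source, all gates and all amplifiers. Each link is placed in a uniformly random set of $n/\Lambda$ components, called its *carriers*. One uniformly random component $i^*$ also receives $\frac{n\sigma}2\|x\|^2$. All these choices are independent, and the average $F$ does not depend on them. We take $\sigma=12/\kappa$ for Theorem 1 and $\sigma=0$ for Theorem 2.

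*Smoothness.* Apart from the quadratic, each term is a convex $1$-smooth function of an affine map. Sum the squared norms of the linear parts, using $(a-a')^2\le2a^2+2a'^2$. A chain coordinate gets coefficient at most $4$ from the source, links and gates, and at most $2$ from the amplifiers. A private coordinate gets at most $4$. Since $n\sigma\le6$, every $f_i$ is convex and $12$-smooth. Also, $F$ is $\sigma$-strongly convex.

*Values.* At the origin, all terms except the source are idle. Let $x^\circ$ have all chain coordinates equal to $A$, all $v=v'=\eta A$, and all $z_i=0$. Every $\psi$-term is idle there, and $\|x^\circ\|^2\le(K+1+2R)A^2\le2KA^2$. Hence
$$F(0)\le A,\qquad 0\le F^*\le\sigma KA^2.\tag{10}$$

Let $U_s$ be the span of the coordinates of the first $s$ stages, with $U_0=\{0\}$. A link has weight $1/\Lambda$ in $F$. Taking $g=\Lambda$ in its definition shows that it contributes at least $u_i-u_{i+1}-\frac32\Lambda$. Taking $g=(1,0,\dots,0)$ gives the same bound for a gate. The source contributes at least $A-u_1-\frac12$. These bounds telescope, so
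$$F(x)\ge A-2K\Lambda=\tfrac34A\qquad\text{for all }x\in U_R.\tag{11}$$

### B.3 One Stage per Run

Cut each epoch after every $m$ steps, and also after each step whose batch contains $i^*$. Call the pieces *runs*. A snapshot belongs to the first run of its epoch, and an epoch without inner steps counts as one run.

The expected number of batches containing $i^*$ is at most $Nb/n\le W/n$. Also $S+N/m\le W/n$. By Markov's inequality, there are at most $R$ runs with probability at least $3/4$.

Call run $s$ *confined* if all its iterates and component gradients lie in $U_s$.

**Lemma 5 (Confinement).** For $s\le R$, the probability that run $s$ is the first unconfined run is at most $4^{-k_0}$.

*Proof.* Suppose the earlier runs are confined. Below, coordinates and links refer to stage $s$.

A snapshot taken in this run lies in $U_{s-1}$, so its gradients can add only the coordinate $u_1$. All other coordinates of stages $s,s+1,\dots$ start at zero and receive nothing from the shifts $\xi_j$. We treat $u_1(j)$ as an arbitrary sequence. The quadratic term can enter a batch only at the last step of the run, and its gradient introduces no new coordinate.

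Say that the gate *opens* when the first coordinate of its projection is positive. If it never opens, the run is confined.

*Step 1: crossing a link.* Let $t_i$ be the first time in the run with $u_i>\Lambda$, if there is one. Up to and including time $t_i$, all later chain coordinates are zero. So if the gate first opens at time $t$, then (P2) gives $t_1<\dots<t_q\le t$.

Let $N_{ij}$ count the entries of $B_j$ that carry link $i$. During $[t_i,t_{i+1})$, only link $i$ moves $u_{i+1}$. It moves it upward, by at most $\Lambda h_jN_{ij}/b$ at step $j$. Crossing the link therefore requires $\sum_{t_i\le j<t_{i+1}}h_jN_{ij}/b>1$. Since the $N_{ij}$ are integers, this implies
$$\sum_{t_i\le j<t_{i+1}}\min\{h_j,b\}\,N_{ij}/b\ \ge\ 1.\tag{12}$$

*Step 2: few links are crossed cheaply.* If $t_i$ exists, let $J_i$ be the longest interval of the run that starts at $t_i$ and satisfies $\sum_{j\in J_i}\min\{h_j,b\}\le T$. It may be empty. Call link $i$ *lucky* if the earlier runs are confined, $t_i$ exists, and $\sum_{j\in J_i}\min\{h_j,b\}N_{ij}/b\ge1$.

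Condition on the method's randomness, including all batches, on $i^*$, and on the carriers of all links that precede link $i$ in the chain. Link $i$ and all later links are idle at every query until an earlier run becomes unconfined or time $t_i$ arrives. The conditioning therefore determines whether the earlier runs are confined and, if so, the interval $J_i$ and which earlier links are lucky.

The carriers of link $i$ are still uniform, so $\mathbb EN_{ij}=b/\Lambda$. By Markov's inequality, link $i$ is lucky with conditional probability at most $T/\Lambda\le1/16$. Hence the probability that at least $k_0$ of the $2k_0$ links $2,\dots,q-1$ are lucky is at most $2^{2k_0}16^{-k_0}=4^{-k_0}$.

*Step 3: otherwise the gate stays closed.* Suppose fewer than $k_0$ of these links are lucky, and the gate first opens at time $t$. Define $\bar v$ by (9) with input $u_1$, from the start of the run.

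Before $t_2$ we have $u_2\ge0$, so link 1 acts only when $u_1>\Lambda\ge2$. The steps at which it acts have mass greater than $1$, because they raise $u_2$ above $\Lambda$. While $\bar v\le1$, each such step increases $\bar v$ by $h_j$. It follows that $\bar v(t_2)>1$.

The $m+1$ levels $0,1/m,\dots,1$ are thus first exceeded at fewer than $m$ distinct times. Two consecutive levels $l/m$ and $(l+1)/m$ must be first exceeded at the same time $t_0\le t_2$.

Consider the window $[t_0,t)$, of mass $H$. By (12), every link $i\in\{2,\dots,q-1\}$ that is not lucky satisfies $\sum_{t_i\le j<t_{i+1}}\min\{h_j,b\}>T$. By Lemma 3(a), each such interval contains a checkpoint of the window. The intervals are disjoint, so there are at least $k_0$ checkpoints, and the amplifier of type $(l,t_0,t)$ exists.

Every component contains this amplifier and the gate. The gate lowers the amplifier's output by at most $h_j$ at step $j$, and by (P2) only when the output is positive. Lemma 4 therefore gives $o(t)\ge\Lambda H$.

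On the other hand, $u_q(t_0)=0$, and step $j$ increases $u_q$ by at most $\Lambda h_j$. The first argument of the gate at time $t$ is thus at most $\Lambda H-\Lambda\le o(t)-1$. By (P3) the gate does not open, a contradiction. ∎

### B.4 Proof of Theorems 1 and 2

We have $R\,4^{-k_0}\le5W\cdot W^{-9}\le1/4$. So with probability at least $1/2$ there are at most $R$ runs and all are confined. In that case $\hat x\in U_R$ and (11) applies. Also, (7) and the definitions of $K$ and $\Lambda$ give a constant $C_\delta$ such that
$$K^2\Lambda\le C_\delta\,b^\delta\,\frac{(W\log W)^2}{n\Psi^2}.\tag{13}$$

*Theorem 1.* Suppose $\kappa\ge768K^2\Lambda$. Then $F^*\le A/8$ by (10), so
$$\mathbb EF(\hat x)-F^*\ge\tfrac12\cdot\tfrac58A>\tfrac14\big(F(0)-F^*\big).$$
By averaging, the same holds for some fixed choice of the carriers and of $i^*$, and this violates (3).

A method satisfying (3) thus has $\kappa<768K^2\Lambda$. By (13),
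$$W\log W\ge(768C_\delta)^{-1/2}\,b^{-\delta/2}\,\Psi\sqrt{\kappa n}.$$
If $W\le\kappa^2$, use $\log W\le2\log\kappa$. Otherwise the theorem holds because $\Psi\sqrt{\kappa n}\le n\sqrt\kappa\le\kappa^2$.

*Theorem 2.* With $\sigma=0$, the point $x^\circ$ is a minimizer and $F^*=0$. For some fixed choice of carriers,
$$\mathbb EF(\hat x)\ge\tfrac38A\ge\frac{3\|x^\circ\|^2}{128K^2\Lambda}.$$
Now apply (13). ∎

## C. Proofs for Section 4

We take $L=1$. For a convex $1$-smooth function $\varphi$, write $D_\varphi(u,y)=\varphi(u)-\varphi(y)-\langle\nabla\varphi(y),u-y\rangle$. We use the standard inequality
$$D_\varphi(u,y)\ge\tfrac12\|\nabla\varphi(u)-\nabla\varphi(y)\|^2.\tag{14}$$

Consider gradient descent on $\varphi$ from $y$ to $y^+$. Let its steps $h_j$ have mass $H$, and let $g_j=\nabla\varphi(y_j)$ be the gradients it uses. Define
$$Q=\sum_jh_j\big(\varphi(y_j)-\varphi(y^+)\big)-\tfrac12\sum_jh_j^2\|g_j\|^2.$$
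Expanding $\|y_{j+1}-u\|^2$ and summing gives, for every $u$,
$$H\varphi(u)-\sum_jh_jD_\varphi(u,y_j)=H\varphi(y^+)+Q+\tfrac12\|y^+-u\|^2-\tfrac12\|y-u\|^2.\tag{15}$$
Both sides are affine in $u$.

The first part of the next lemma is a form of the silver-schedule inequality (Altschuler and Parrilo, 2025; Grimmer, Shu and Wang, 2024).

**Lemma 6 (Blocks and Ramps).** For a block, $Q\ge\frac12H^2\|\nabla\varphi(y^+)\|^2$. For the ramp $\mathsf R_\ell$, $Q\ge\frac{\|y^+-y\|^2}{5(\ell+1)}$.

*Proof.* For a single step $h=1/5$, inequality (14) gives
$$\varphi(y)-\varphi(y^+)\ge\tfrac h2\big(\|g_0\|^2+\|\nabla\varphi(y^+)\|^2\big),$$
which is the claim for $\mathsf B_0$.

Now join two blocks of mass $H$, with quantities $Q_1$ and $Q_2$, by the step $\mu=H/\rho$. Let $a$ be the end of the first block, $g=\nabla\varphi(a)$, and $\Delta=\varphi(a)-\varphi(y^+)$. Apply (15) to the second block with $u=a$ and with $u=y^+$, and add. Using convexity for the second inequality, we get
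$$H\Delta\ge2Q_2+\mu\langle g,a-y^+\rangle-\mu^2\|g\|^2\ge2Q_2+\mu\Delta-\mu^2\|g\|^2.$$
Since $H+\mu=\rho(H-\mu)$ and $1+2\rho=\rho^2$,
$$Q=Q_1+Q_2+(H+\mu)\Delta-\tfrac12\mu^2\|g\|^2\ge Q_1-\tfrac12H^2\|g\|^2+\rho^2Q_2.$$
By induction this is at least $\frac12(\rho H)^2\|\nabla\varphi(y^+)\|^2$, as required.

For the ramp, let block $\mathsf B_i$ have quantity $Q_i\ge0$, displacement $e_i$, and decrease $\Delta_i$ in $\varphi$. Then $Q=\sum_iQ_i+\sum_{i\ge1}H_{i-1}\Delta_i$. Smoothness gives $Q_0\ge\frac25\|e_0\|^2$. Identity (15), with $u$ the start of block $i$, gives $(\rho^i/5)\Delta_i\ge\frac12\|e_i\|^2$. Hence $H_{i-1}\Delta_i\ge\|e_i\|^2/(2\rho)\ge\|e_i\|^2/5$. The Cauchy–Schwarz inequality finishes the proof. ∎

Define the Moreau envelope and the gradient variation by
$$F_\gamma(y)=\min_z\Big\{F(z)+\frac{\|z-y\|^2}{2\gamma}\Big\},\qquad V(x,x')=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2.$$
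Write $\operatorname{prox}_\gamma(y)$ for the minimizer in the first definition.

**Lemma 7 (One Batch).** Fix points $y,a,\tilde x$ and $\theta\in[0,1/2]$. Put $u=\theta x^*+(1-\theta)a$, $H=H_\ell$, $\gamma=\gamma_\ell$ and $z=\operatorname{prox}_\gamma(y)$. Let $y^+$ result from one ramp $\mathsf R_\ell$ started at $y$, with snapshot $\tilde x$ and a fresh batch. Then
$$F_\gamma(y)+\frac{V(z,a)}{30(\ell+1)}-\frac\gamma{2b}V(z,\tilde x)\le\theta F^*+(1-\theta)F(a)+\frac{\|y-u\|^2-\mathbb E\|y^+-u\|^2}{2H}.$$

*Proof.* The ramp is gradient descent on $\varphi(x)=f_B(x)+\langle\nabla F(\tilde x)-\nabla f_B(\tilde x),x\rangle$. At every fixed point, $\mathbb E\varphi=F$. Put $e=y^+-y$ and $\bar D=\frac1H\sum_jh_jD_\varphi(a,y_j)$.

Combine (15) at $x^*$ and at $a$ with weights $\theta$ and $1-\theta$. Lemma 6 gives $Q/H\ge\|e\|^2/\gamma$, so
$$\varphi(y^+)+\frac{\|e\|^2}\gamma+\frac{\bar D}2\le\theta\varphi(x^*)+(1-\theta)\varphi(a)+\frac{\|y-u\|^2-\|y^+-u\|^2}{2H}.\tag{16}$$

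Next, expand at $z$ and use Young's inequality:
$$\varphi(y^+)\ge\varphi(z)+\langle\nabla\varphi(z),y-z\rangle-\frac\gamma2\|\nabla\varphi(z)\|^2-\frac{\|e\|^2}{2\gamma}+D_\varphi(y^+,z).$$
The point $z$ does not depend on the batch, and $y-z=\gamma\nabla F(z)$. Independence of the indices gives $\mathbb E\|\nabla\varphi(z)\|^2\le\|\nabla F(z)\|^2+V(z,\tilde x)/b$. So the expected left side of (16) is at least
$$F_\gamma(y)-\frac\gamma{2b}V(z,\tilde x)+\mathbb E\Big[D_\varphi(y^+,z)+\frac{\|e\|^2}{2\gamma}+\frac{\bar D}2\Big].\tag{17}$$

Let $V_B$ be the analogue of $V$ for the batch. By (14) for each component,
$$V_B(z,a)\le6\big(D_\varphi(y^+,z)+D_\varphi(y^+,y_j)+D_\varphi(a,y_j)\big).$$
Identity (15) at $u=y^+$ shows that $\sum_jh_jD_\varphi(y^+,y_j)\le\frac12\|e\|^2$. Averaging with weights $h_j/H$ gives
$$V_B(z,a)\le6D_\varphi(y^+,z)+3\|e\|^2/H+6\bar D.$$
Since $\gamma=5(\ell+1)H$, the bracket in (17) is at least $V_B(z,a)/(30(\ell+1))$. Finally, $\mathbb EV_B(z,a)=V(z,a)$. ∎

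### C.1 Proof of Theorem 3

Fix an iteration $s$, condition on its past, and write $\tilde x=\tilde x_{s-1}$. Define
$$z_\ell=\operatorname{prox}_{\gamma_\ell}(\hat y_\ell),\qquad \Phi_\ell=F_{\gamma_\ell}(\hat y_\ell)+\frac{3\gamma_\ell}bV(z_\ell,\tilde x).$$
By (4), $\frac1{30(\ell+1)}\ge\frac{7\gamma_\ell}b$ for all $\ell\le k$.

*The main pass.* Average Lemma 7 over the $M_k$ ramps, with $a=\tilde x$. The distances telescope. Since $y-u=\theta(x_{s-1}-x^*)$ and $y'-u=\theta(x_s-x^*)$,
$$\mathbb E\Phi_k\le\theta F^*+(1-\theta)F(\tilde x)+\frac{\theta^2}{2\Gamma}\big(\|x_{s-1}-x^*\|^2-\mathbb E\|x_s-x^*\|^2\big).\tag{18}$$

*The shorter passes.* For $\ell<k$, average Lemma 7 with $\theta=0$ and $a=z_{\ell+1}$, which is fixed when the pass begins. Since $M_\ell H_\ell\ge\gamma_{\ell+1}$,
$$\mathbb E\Big[F_{\gamma_\ell}(\hat y_\ell)+\frac{7\gamma_\ell}bV(z_\ell,z_{\ell+1})-\frac{\gamma_\ell}{2b}V(z_\ell,\tilde x)\Big]\le\mathbb EF_{\gamma_{\ell+1}}(\hat y_{\ell+1}).$$
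We have $V(z_\ell,\tilde x)\le2V(z_\ell,z_{\ell+1})+2V(z_{\ell+1},\tilde x)$ and $7\gamma_\ell\le3\rho\gamma_\ell\le3\gamma_{\ell+1}$. It follows that $\mathbb E\Phi_\ell\le\mathbb E\Phi_{\ell+1}$.

*The last step.* Let $g=\nabla F(\hat y_0)$. Smoothness and convexity give, for every $z$,
$$F(\tilde x_s)\le F(\hat y_0)-\tfrac12\|g\|^2\le F(z)+\tfrac12\|z-\hat y_0\|^2.$$
Since $\gamma_0=1$, this means $F(\tilde x_s)\le\Phi_0$. So (18) holds with $\mathbb EF(\tilde x_s)$ on the left.

This is the epoch inequality of MiG, with $\Gamma$ in the role of the epoch length, and it telescopes as in Zhou, Shang and Cheng (2018). Subtract $F^*$, divide by $\theta_s^2$, and use $(1-\theta_s)/\theta_s^2\le1/\theta_{s-1}^2$ and $\theta_1=1/2$:
$$\frac{(s+3)^2}4\big(\mathbb EF(\tilde x_s)-F^*\big)\le2\big(F(0)-F^*\big)+\frac{\|x^*\|^2}{2\Gamma}.$$

*Cost.* We have $k=O(\log b)$, and $M_\ell=O(\ell+1)$ for $\ell<k$. An iteration has $k+2$ epochs. Its inner steps cost at most $b\sum_\ell M_\ell2^{\ell+2}=O((k+1)n)$. The total is $O(n\log b)$.

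Since $H_{k+1}\le\rho^k$, the maximality of $k$ in (4) gives $2^k=\Omega\big(\min\{n/b,\ (b/\log^2b)^{1/p}\}\big)$. Therefore
$$\Gamma\ge\frac n{5b}\,2^{k(p-1)}=\Omega\Big(\frac n{\Psi^2\log b}\Big).$$

Under Assumption 1, $\|x^*\|^2\le2\kappa(F(0)-F^*)$. So $\lceil3+4\sqrt{\kappa/\Gamma}\rceil$ iterations give (3), at total cost $O\big((n+\Psi\sqrt{\kappa n})\log^2b\big)$. ∎
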